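# The exact recovery threshold and the optimal regularizer of ISC under the degree-corrected stochastic blockmodel

Claude

*Autonomous unpublished manuscript*

**Abstract.** The improved spectral clustering method (ISC) of Qing and Wang (2020) was designed for weak signal networks, whose $K$-th and $(K+1)$-th eigenvalues are close. Its known error bound does not cover such networks. We analyze the unmodified algorithm under the degree-corrected stochastic block model (DCSBM). For balanced models with many communities, we find an explicit threshold depending on the degree distribution and on the regularizer. Above it ISC labels every node correctly, although the ratio of the two eigenvalues can be arbitrarily close to one. Below it exact recovery fails, provided $K$ is at most a small power of the average degree. With heterogeneous degrees exactly one regularizer minimizes the threshold, and the minimum is the Kesten–Stigum threshold of the DCSBM. We also prove exact recovery for more general mixing matrices.

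**Keywords:** Community detection; weak signal networks; exact recovery; Kesten–Stigum threshold; regularized Laplacian matrix

## 1 Introduction

Spectral clustering is a standard tool for finding communities, and the DCSBM (Karrer and Newman, 2011) is the standard model for studying it when degrees vary. Qin and Rohe (2013) and Lei and Rinaldo (2015) proved polynomial error bounds under this model. Jin et al. (2018) noticed that some real networks have almost no gap after the $K$-th eigenvalue, and called them weak signal networks. Qing and Wang (2020) proposed ISC for these networks, bounded its Hamming error, and asked whether its regularizer has an optimal value.

Let $d$ be the average expected degree and $\rho_K$ the $K$-th leading eigenvalue of the population normalized Laplacian. We measure the signal by $s=\sqrt d\,|\rho_K|$. For growing $K$, the spectral methods analyzed by Mao and Zhang (2023) and Liu et al. (2026) are shown to recover all labels when $s$ diverges fast enough. Convex programs succeed when $s$ exceeds an unspecified constant (Chen and Xu, 2016; see Chen et al., 2018, for the DCSBM). Without degree correction, Chin et al. (2025) reach $s>1$, but for a positive fraction of the labels only.

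Heterogeneous degrees lower the Kesten–Stigum threshold from $s=1$ to $s=\Phi^{-1/2}$, where $\Phi$ is the second moment of the normalized degrees (Gulikers et al., 2017). The closest works to ours concern fixed $K$. Tiomoko Ali and Couillet (2018) located the eigenvalue transition of degree-normalized matrices in dense models. Dall'Amico et al. (2020) argued, through the Bethe Hessian, that a regularizer near $d\Phi$ lets the Laplacian detect communities down to the threshold. That value is therefore theirs.

In this paper, we prove an exact recovery threshold for ISC as a function of its regularizer. At the value $d\Phi$, ISC makes no error for any fixed $s>\Phi^{-1/2}$ in balanced models with $K\gg\log n$. No trimming, sample splitting or refinement is used. To our knowledge, exact recovery down to this threshold was not known for any efficient method under heterogeneous degrees.

Section 2 gives the motivation and Section 3 the setup. Section 4 states the results, Section 5 evaluates an example, and Section 6 discusses limitations. Proofs are in the Appendix.

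## 2 Motivation

For the models considered below, Theorem 1 of Qing and Wang (2020) assumes $s^2\gtrsim\log n$. This forces $|\hat\lambda_{K+1}/\hat\lambda_K|\to0$, so weak signal networks are excluded. Their bound on the error rate is of order at least $K^2\log n/s^2$. Table 1 compares the available guarantees.

*Table 1. Signal required in balanced planted partitions with $K\gg\log n$. SBM means no degree correction.*

| Source | Model | Conclusion | Requirement |
|---|---|---|---|
| Qing and Wang (2020), ISC | DCSBM | vanishing error | $s^2\gg K^2\log n$ |
| Liu et al. (2026) | DCSBM | no error | $s^2\gtrsim K\log n$ |
| Mao and Zhang (2023) | SBM | no error | $s\gtrsim\log^6n$ |
| Chen and Xu (2016) | SBM | no error | $s\ge C$ |
| Chin et al. (2025) | SBM | positive fraction correct | $s>1$ |
| This paper, ISC | DCSBM | no error | $s>\Phi^{-1/2}$ |

Three difficulties arise when $s$ is bounded.

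1. The noise in each embedded row can exceed the distance between communities. We show that it adds a term $r_i+r_j$ to squared distances, which k-means essentially ignores.
2. The $(K+1)$-th eigenvector receives almost as much weight as the informative ones. We show that it is delocalized.
3. Row normalization no longer removes the effect of degrees. We show that the equation defining the threshold always keeps the remaining effect small enough for k-means.

## 3 Problem setup and the ISC algorithm

For a matrix $N$, we write $N_i$ for its $i$-th row and $N'$ for its transpose. The norms $\|N\|$, $\|N\|_F$ and $\|N\|_{2,\infty}$ are the spectral norm, the Frobenius norm and the largest row length. Leading eigenvalues are ordered by magnitude. Constants $c,C>0$ do not depend on $n$.

### 3.1 The degree-corrected stochastic block model

Node $i$ has label $\ell(i)\in\{1,\dots,K\}$, and community $k$ has $n_k$ nodes. The adjacency matrix $A$ is symmetric with zero diagonal. Its entries above the diagonal are independent Bernoulli variables with means
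$$\Omega_{ij}=\theta_i\theta_jP_{\ell(i)\ell(j)},$$
where $\theta_i>0$ and $P$ is symmetric, nonnegative, nonsingular and irreducible.

Put $\mathscr D_i=\sum_j\Omega_{ij}$, $\mathscr D=\mathrm{diag}(\mathscr D_i)$, $d=n^{-1}\sum_i\mathscr D_i$ and $x_i=\mathscr D_i/d$. Let $1=\rho_1,\rho_2,\dots,\rho_K$ be the leading eigenvalues of $\mathscr L_0=\mathscr D^{-1/2}\Omega\mathscr D^{-1/2}$, and let $s=\sqrt d|\rho_K|$. As $n\to\infty$ we assume the following.

**(A1)** $\max n_k\le\kappa\min n_k$ for a constant $\kappa$. Also $\min x_i\to x_->0$ and $\max x_i\to x_+<\infty$. The empirical law of the $x_i$ in community $k$ converges weakly to a law $\pi$, uniformly in $k$.

**(A2)** $\log^4n\ll d\ll n$.

**(A3)** $s\ge c$, $|\rho_2|\le C|\rho_K|$, and $\log n\ll Ks^2\ll d$.

We write $\langle\cdot\rangle$ for the mean over $x\sim\pi$. Thus $\langle x\rangle=1$, and we set $\Phi=\langle x^2\rangle$.

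**Definition 1.** The model is *balanced* if $\max n_k/\min n_k\to1$ and $|\rho_2/\rho_K|\to1$.

An example is the degree-corrected planted partition, in which $P$ has one diagonal and one off-diagonal value, and all communities have the same size and the same limiting law of $\theta$.

### 3.2 The algorithm: ISC

Fix $\delta>0$. Let $D=\mathrm{diag}(d_i)$ contain the observed degrees, and put $\tau=\delta(d_{\max}+d_{\min})/2$.

**Step 1.** Form $L_\delta=(D+\tau I)^{-1/2}A(D+\tau I)^{-1/2}$.

**Step 2.** From its leading unit eigenvectors form $\hat X=[\hat\lambda_1\hat\eta_1,\dots,\hat\lambda_{K+1}\hat\eta_{K+1}]$.

**Step 3.** Scale the rows of $\hat X$ to unit length, giving $\hat X^*$.

**Step 4.** Return labels $\hat\ell$ minimizing the k-means cost of the rows of $\hat X^*$ over partitions into $K$ nonempty clusters.

We write $\mathrm{Hamm}_n(\hat\ell,\ell)$ for the fraction of wrong labels, minimized over relabelings.

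## 4 Theoretical Results

### 4.1 Population analysis of ISC

Put
$$\tau_0=\tfrac\delta2(\max\mathscr D_i+\min\mathscr D_i),\qquad t=\tfrac\delta2(x_-+x_+),\qquad w(x)=\frac{x}{x+t},\qquad w_i=w(x_i).$$
With $W=(\mathscr D+\tau_0I)^{-1/2}$, write the rescaled population Laplacian as
$$S=\sqrt d\,W\Omega W=U\Lambda U',\qquad \Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_K),\quad U'U=I.$$
Let $m_i=\|S_i\|$ and $u_i=U_i/m_i$. The normalized population rows are $X_i^*=u_i\Lambda$. Let $v_{ij}$ be the variance of $\sqrt d(WAW)_{ij}$, and set $\Delta^2=Ks^2/d=o(1)$.

**Lemma 1.** *Under (A1)–(A3), uniformly in all indices:*

*(a) $|\lambda_k|=(1+o(1))\langle xw\rangle\sqrt d|\rho_k|$.*

*(b) The vector $u_i$ depends only on $\ell(i)$, different communities have orthogonal vectors, and*
$$\|u_i\|^2=(1+o(1))\frac{n}{n_{\ell(i)}\,d\,\langle xw\rangle^2}.$$

*(c) $m_i^2\asymp d/n$, $U_{i1}\asymp n^{-1/2}$, $X^*_{i1}=1-O(\Delta^2)$ and $\|X_i^*-X_j^*\|=O(\Delta)$.*

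*(d) $\sum_j|v_{ij}-w_iw_j/n|=o(1)$ and $v_{ij}\le C(1+K|\rho_2|)/n$.*

The threshold comes from the strictly convex function
$$F(y)=\Big\langle\frac{w}{y(1-yw)}\Big\rangle,\qquad 0<y<1/w(x_+).$$

**Definition 2.** Call $\delta$ *admissible* if $F$ has a critical point $y_*$ in this interval. In that case put $z_*=F(y_*)^{1/2}$. For $z\ge z_*$, let $y(z)\in(0,y_*]$ solve $F(y)=z^2$, and define
$$g(x,z)=\frac1{z\,(1-y(z)w(x))},\qquad q=wg,\qquad \bar g(z)=\frac{\langle xq\rangle}{\langle xw\rangle}.$$
The *critical signal* is
$$s_c(\delta)=\frac1{\langle x\,q(x,z_*)\rangle}.\tag{1}$$

**Lemma 2.** *Let $\delta^*=2\Phi/(x_-+x_+)$.*

*(a) Every $\delta\le\delta^*$ is admissible. If $\langle(x_+-x)^{-2}\rangle=\infty$, every $\delta$ is admissible.*

*(b) For admissible $\delta$ we have $z_*\le2$, and for $z\ge z_*$,*
$$zg=1+\langle q\rangle q,\qquad \langle q^2\rangle\le1,\tag{2}$$
*with $\langle q^2\rangle=1$ exactly at $z=z_*$. Moreover $g=\sum_{l\ge0}c_l(x)z^{-2l-1}$ with $c_l\ge0$. The series converges uniformly for complex $|z|\ge z_*$ and $x$ near $[x_-,x_+]$.*

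*(c) $s_c(\delta)\ge\Phi^{-1/2}=s_c(\delta^*)$, and $s_c(\delta)\to1$ as $\delta\to0$. If $\pi$ is not a point mass, $\delta^*$ is the only minimizer.*

### 4.2 Characterization of the matrix $\hat X^*$

Assume (A1)–(A3), and fix an admissible $\delta$ and $\varepsilon>0$. Call the model *supercritical* if $s\ge s_c(\delta)+\varepsilon$, and *subcritical* if $\sqrt d|\rho_2|\le s_c(\delta)-\varepsilon$.

When $|\lambda|\bar g(z_*)>1$, let $z_\lambda>z_*$ solve $|\lambda|\bar g(z_\lambda)=1$, and put
$$\varphi_{ij}(\lambda)=\frac{z_\lambda^2\,g(x_i,z_\lambda)\,g(x_j,z_\lambda)}{|\bar g'(z_\lambda)|}-\lambda^2,$$
where $\bar g'$ is the derivative. The next two lemmas hold with probability tending to one.

**Lemma 3.** *We have*
$$\sqrt d|\hat\lambda_k|=z_*+o(1),\qquad \|\hat\eta_k\|_\infty^2=o(Ks^2/n)$$
*for $k=K+1$ in the supercritical case, and for all $2\le k\le K+1$ in the subcritical case. In the supercritical case with $s$ bounded, $\sqrt d|\hat\lambda_K|=z_{\lambda_K}+o(1)$.*

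**Lemma 4.** *In the supercritical case there are numbers $r_i=O(\Delta^2)$ such that, uniformly in $i\ne j$,*
$$\|\hat X_i^*-\hat X_j^*\|^2=r_i+r_j+\|X_i^*-X_j^*\|^2-2u_i\varphi_{ij}(\Lambda)u_j'+o(\Delta^2).\tag{3}$$

### 4.3 Bound of Hamming error rate of ISC

By (2) and (3), a node's signal is proportional to $1+\langle q\rangle q$, which depends on its degree. So k-means might gain by keeping only the high-degree part of a community. The inequality in (2) rules this out for every degree law.

**Lemma 5.** *Let $q_1,\dots,q_N\ge0$ have mean $\gamma$ and mean square at most $1$. For every subset $J$ of size $pN>0$,*
$$\frac1{N\sqrt p}\sum_{i\in J}(1+\gamma q_i)\le1+\gamma^2-(1-\gamma)^2(1-\sqrt p).$$

We can now state the main result.

**Theorem 1.** *Assume (A1)–(A3), let $\delta$ be admissible, and fix $\varepsilon>0$.*

*(i) If the model is balanced and $s\ge s_c(\delta)+\varepsilon$, then $\Pr(\mathrm{Hamm}_n(\hat\ell,\ell)=0)\to1$.*

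*(ii) Without balance, the same conclusion holds if $s\ge C_0$, where $C_0$ depends only on $\pi,x_\pm,\kappa,\delta$. It also holds if $s\ge1+\varepsilon$ and $\delta\le\delta_0$, where $\delta_0>0$ depends only on $\pi,x_\pm,\kappa,\varepsilon$.*

*(iii) If $\sqrt d|\rho_2|\le s_c(\delta)-\varepsilon$ and $K\le d^{1/40}$, then $\Pr(\mathrm{Hamm}_n(\hat\ell,\ell)=0)\to0$.*

The theorem has three consequences for balanced models.

1. For $\log n\ll K\le d^{1/40}$, the exact recovery threshold of ISC is $s_c(\delta)$.
2. The choice $\delta^*$ is optimal among admissible values, and gives exact recovery for $s\ge\Phi^{-1/2}+\varepsilon$. It can be implemented without knowing $\pi$ by taking $\tau=\sum_id_i^2/\sum_id_i$. Indeed, the proofs of (i) and (ii) use only that $\tau=\tau_0+o(d)$ and that $\tau$ has at most $n^5$ possible values.
3. For bounded $s$, Lemma 3 gives $|\hat\lambda_{K+1}/\hat\lambda_K|=z_*/z_{\lambda_K}+o(1)$. This ratio approaches one as $s\downarrow s_c(\delta)$, so weak signal networks are covered.

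**Remark 1.** In case (i) with $s$ bounded, the output of Step 4 can be found in polynomial time. Center the rows of $\hat X^*$. By (16) below, inner products of distinct rows are then at least $c\Delta^2$ within communities and $o(\Delta^2)$ across them. Single linkage therefore returns the same partition.

Outside (A1)–(A3), a routine version of the argument of Lei and Rinaldo (2015) still improves the bound of Qing and Wang (2020) by a factor of order $K\log n$.

**Proposition 1.** *Consider any DCSBM. Let $\lambda$ be the $K$-th leading eigenvalue, and $m$ the smallest row length, of $(\mathscr D+\tau I)^{-1/2}\Omega(\mathscr D+\tau I)^{-1/2}$. Put $D_*=\tau+\min\mathscr D_i$ and $e_n=CK/(m^2\lambda^2D_*)$, with $C$ absolute. With probability tending to one, if $D_*\ge192\log n$ and $e_n<\min n_k$, then $\mathrm{Hamm}_n(\hat\ell,\ell)\le e_n/n$.*

## 5 Numerical Results

We evaluate (1) for $\pi$ uniform on $\{x_-,x_+\}=\{1/4,7/4\}$. These are values of the formula, not simulations. Here $\Phi=\delta^*=25/16$.

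| $\delta$ | $\to0$ | $0.1$ | $25/16$ | $\to\infty$ |
|---|---|---|---|---|
| $s_c(\delta)$ | 1 | 0.864 | 0.8 | 0.802 |

A small regularizer already gives much of the gain, and a very large one costs little. This agrees with the insensitivity to $\delta$ that Qing and Wang (2020) observed on real networks.

## 6 Discussion

We have determined when ISC recovers all labels in balanced weak signal networks with many communities, and which regularizer is best there.

Theorem 1 needs bounded degree ratios and a common limiting degree law, which the original theorem does not assume. For unbalanced models we obtain an explicit constant only for small $\delta$. Part (iii) rules out exact recovery but does not give the error rate below the threshold. We do not treat non-admissible $\delta$, for which we expect the extra eigenvector to localize.

## Appendix: Proofs

The methods draw on several sources:

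- the resolvent approach to outliers (Benaych-Georges and Nadakuditi, 2011);
- self-consistent equations and local laws (Ajanki et al., 2017; He et al., 2019);
- leave-one-out arguments (Abbe et al., 2020), including the removal of one node's contribution to the degrees (Fan et al., 2025);
- an $\ell_1$ comparison of partition matrices (Giraud and Verzelen, 2018).

### A.1 Proofs of Lemmas 1, 2 and 5

**Lemma 1.** Within a community, $\mathscr D_i$ is proportional to $\theta_i$. So the range of $\mathscr L_0$ is spanned by the disjointly supported vectors $(\sqrt{x_i}\,1_{\ell(i)=k})_i$. We have $S=\sqrt d\,\tilde w^{1/2}\mathscr L_0\tilde w^{1/2}$, where $\tilde w$ is diagonal with $\tilde w_i=\mathscr D_i/(\mathscr D_i+\tau_0)=w_i+o(1)$.

Multiplication by $\tilde w^{1/2}$ keeps these vectors orthogonal and multiplies their squared lengths by $\langle xw\rangle+o(1)$. This gives (a). It also shows that rows of $U$ are positively proportional within communities and orthogonal across them, with
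$$\|U_i\|^2=(1+o(1))\,x_iw_i/(n_{\ell(i)}\langle xw\rangle).$$

The top eigenvector of $\mathscr L_0$ is $(\sqrt{x_i/n})_i$. Hence $\mathscr L_0-(\sqrt{x_ix_j}/n)_{ij}$ has entries $O(|\rho_2|K/n)$ and rows of length $O(|\rho_2|\sqrt{K/n})=o(n^{-1/2})$. Therefore $m_i^2=(1+o(1))\,d\,x_iw_i\langle xw\rangle/n$, which gives (b).

The last $K-1$ coordinates of $X_i^*$ have length $O(\Delta)$, and the first can be taken nonnegative by Perron–Frobenius. This gives (c). Finally, for $i\neq j$,
$$v_{ij}=\tilde w_i\tilde w_j(x_ix_j)^{-1/2}(\mathscr L_0)_{ij}(1-\Omega_{ij}),$$
and $\sum_j(\mathscr L_0)_{ij}\Omega_{ij}=O(d/n)$. This gives (d). ∎

**Lemma 2.** We have
$$F'(y)=\Big\langle \frac{w(2yw-1)}{y^2(1-yw)^2}\Big\rangle,$$
so $F'(0+)=-\infty$ and $F'(1)=(\Phi-t)/t^2$. If $\langle(x_+-x)^{-2}\rangle=\infty$, then $F'\to\infty$ at the right endpoint. This proves (a).

Next, $z_*^2\le F(1/2)\le4$. Direct substitution gives $\langle q\rangle=yz$ and $\langle q^2\rangle=1+yF'(y)/F(y)$, which proves (2). Near infinity $y$ is analytic in $z^{-2}$, and (2) gives
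$$c_0=1,\qquad c_{l+1}(x)=w(x)\sum_{j=0}^l\langle wc_j\rangle\,c_{l-j}(x).\tag{4}$$
These coefficients are nonnegative and nondecreasing in $x$. The function $g(x,\cdot)$ is analytic on $(z_*,\infty)$ and finite at $z_*$. Pringsheim's theorem and monotone convergence now give the rest of (b).

By Cauchy–Schwarz, $\langle xq\rangle\le\sqrt\Phi$ at $z_*$, with equality exactly when $q\propto x$ almost surely. There $q=x/[z_*((1-y_*)x+t)]$. For nondegenerate $\pi$, equality thus means $y_*=1$, that is, $t=\Phi$. For a point mass equality always holds. As $\delta\to0$ we have $w\to1$, $y_*\to1/2$, $z_*\to2$ and $q\to1$. This proves (c). ∎

**Lemma 5.** Put $\sigma=\sqrt p$. Cauchy–Schwarz and nonnegativity give $N^{-1}\sum_Jq_i\le\min(\sigma,\gamma)$. If $\sigma\le\gamma$, the left side of the claim is at most $2\gamma=1+\gamma^2-(1-\gamma)^2$. If $\sigma\ge\gamma$, it is at most
$$\sigma+\gamma^2/\sigma=1+\gamma^2-(1-\sigma)(1-\gamma^2/\sigma)\le1+\gamma^2-(1-\sigma)(1-\gamma).\qquad∎$$

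### A.2 Tools and notation

We use four published results.

**(T1)** (Brailovskaya and van Handel, 2024, combined with the formula of Lehner, 1999.) Let $N$ be symmetric, with independent centered entries bounded by $b\le\log^{-2}n$, whose variances $v_{ij}$ have bounded row sums. For any $a_i>0$, with probability at least $1-n^{-10}$,
$$\|N\|\le\max_i\Big(a_i^{-1}+\sum_jv_{ij}a_j\Big)+C(b\log^2n)^{1/3}.$$

**(T2)** (Talagrand, 1996a.) A convex 1-Lipschitz function of independent variables bounded by $b$ differs from its mean by more than $a$ with probability at most $Ce^{-ca^2/b^2}$.

**(T3)** (Talagrand, 1996b.) Let $Z$ be a sum of independent centered vectors of length at most $b$. With probability at least $1-e^{-a}$,
$$\|Z\|\le C\big(\mathbb E\|Z\|+\sqrt{a\|\mathrm{Cov}Z\|}+ab\big).$$

**(T4)** (de la Peña and Montgomery-Smith, 1995.) Let $h$ have independent coordinates and let $\tilde h$ be an independent copy. If $N$ has zero diagonal, then $\Pr(|h'Nh|>a)\le C\Pr(C|\tilde h'Nh|>a)$.

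Put $M=\sqrt d\,WAW$, $H=M-S$ and $T=W(D+\tau I)W$. Then $\sqrt dL_\delta=T^{-1/2}MT^{-1/2}$. With $\mu_k=\sqrt d\hat\lambda_k$ and $\phi_k=T^{-1/2}\hat\eta_k$, define
$$R(z)=(zT-M)^{-1}=\sum_{k=1}^n\frac{\phi_k\phi_k'}{z-\mu_k},\qquad G(z)=(zT-H)^{-1}.$$
The Woodbury identity gives
$$R=G+VBV',\qquad V=GU,\quad B=(\Lambda^{-1}-U'GU)^{-1}.\tag{5}$$

All entries of $H$, including its deterministic diagonal, are bounded by $b=C/\sqrt d$. Put $\zeta^2=Ks^2/n$ and $\chi=\log n\cdot\max v_{ij}$. Lemma 1 and (A2)–(A3) give $\chi=o(\zeta^2)$ and $\|U\|_{2,\infty}=O(\zeta)$.

From now on, estimates hold on an event of probability tending to one, with deterministic and uniform $o(1)$ terms. Bernstein's inequality gives $\max|d_i-\mathscr D_i|\le C\sqrt{d\log n}$, so $\|T-I\|\le C\sqrt{\log n/d}$.

**Leaving out a node.** A superscript $(i)$ deletes index $i$. Let $h$ be column $i$ of $H$ without its diagonal entry, and put $\Gamma=\mathrm{diag}(A_{ij}W_{jj}^2)_{j\ne i}$. Then $\|\Gamma\|\le C/d$ and $\mathrm{tr}\,\Gamma\le C$.

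Let $R^{(i)},G^{(i)}$ be the inverses of the minors of $zT-M$ and $zT-H$. Let $R^{[i]},G^{[i]}$ be the same inverses with $T^{(i)}$ replaced by $T^{[i]}=T^{(i)}-\Gamma$. Then
$$R^{[i]}-R^{(i)}=zR^{[i]}\Gamma R^{(i)},\tag{6}$$
and likewise for $G$.

For a fixed value of $\tau$, objects with superscript $[i]$ are independent of $h$. The bounds (7)–(9) below each fail with probability $O(n^{-50})$. We may therefore fix $\tau$, and take a union bound over its values, over pairs of nodes, and over a grid of $z$ of mesh $n^{-5}$.

Let $N$ and $\xi$ be independent of $h$. By (T3) and Lemma 1(d),
$$\|h'N\|\le C\big(\|N\|_F/\sqrt n+\sqrt\chi\|N\|\big)+o(1)\|N\|_{2,\infty},\tag{7}$$
$$|h'\xi|\le C\sqrt\chi\|\xi\|+o(1)\|\xi\|_\infty.\tag{8}$$
Suppose also that $N$ is complex symmetric with bounded entries, and that $\|N\|+\|N\|_{2,\infty}^2\le C/\nu$ with $\chi\ll\nu\le1$. Then
$$\|Nh\|_\infty=o(1),\qquad h'Nh=\sum_jv_{ij}N_{jj}+o(1).\tag{9}$$

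The first claim in (9) follows from (8). Bernstein's inequality handles the diagonal part of the second. For the off-diagonal part $N^\circ$, put $\xi=N^\circ h$, so that $\|\xi\|_\infty=o(1)$. Applying (7) to $N^\circ\mathrm{diag}(v_{ij}^{1/2})_j$ gives
$$\log n\sum_jv_{ij}|\xi_j|^2\le C(\chi/\nu+\chi^2/\nu^2)=o(1).$$
Bernstein's inequality now gives $\tilde h'\xi=o(1)$, and (T4) proves (9).

### A.3 The resolvent outside the bulk

**Lemma 6.** *We have $\|H\|\le z_*+o(1)$. For fixed $r>z_*$,*
$$\xi'\big[G(z)-\mathrm{diag}(g(x_l,z))_l\big]\tilde\xi=o(1)$$
*uniformly over $|z|\ge r$, over $i,j$, and over unit vectors $\xi,\tilde\xi\in\mathrm{span}(U,e_i,e_j)$. In particular, $\|U'GU-\bar gI\|=o(1)$.*

*Proof.* The norm bound is (T1) with $a_i=g(x_i,z_*)$, by (2) and Lemma 1(d). By (T2), $\Pr(\|H\|>3)\le Ce^{-cd}$. For the second claim we may replace $T$ by $I$ and delete the diagonal of $H$.

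Fix $k$ and expand $\mathbb EH^k$ over walks that use each of their edges at least twice. Summing along a spanning tree shows that a walk shape with $l+1$ vertices contributes at most $C^kb^{k-2l}$ to each absolute row sum. So shapes with $k>2l$ contribute a symmetric matrix of norm $o(1)$.

The other shapes are trees traversed twice, and they contribute only to the diagonal. By Lemma 1(d) and (A1), their total at node $i$ is $c_{k/2}(x_i)+o(1)$, because removing the first subtree of the root gives the recursion (4). Thus $\|\mathbb EH^k-\mathrm{diag}(c_{k/2}(x_i))\|\to0$, where $c_{k/2}=0$ for odd $k$.

Fix a real $z\ge4$ and a unit vector $\xi$. The function
$$H\mapsto\sup_{\|a\|\le1}\{2\xi'a-z\|a\|^2+a'Ha\}$$
is convex and Lipschitz, and it equals $\xi'(z-H)^{-1}\xi$ when $\|H\|\le3$. By the Neumann series, its mean is $\sum_l\xi_l^2g(x_l,z)+o(1)$.

The unit spheres in question have $1/4$-nets of total size at most $n^29^{K+2}=e^{o(d)}$. So (T2) proves the claim at this $z$. A diagonal argument over rational $z\in[4,5]$ and Vitali's theorem extend it to $|z|\ge r$. The last statement follows from (A1) and the form of $U$. ∎

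The proof also shows that $\bar g$ is the Stieltjes transform of a probability measure. In particular, it is nonreal off the real axis.

### A.4 Proof of Lemma 3

**Step 1: eigenvalues.** By Lemma 6, the spectral distribution of $T^{-1/2}HT^{-1/2}$ converges to a law with Stieltjes transform $\langle g\rangle=(1+z^2y(z)^2)/z$. Its derivative is unbounded at $z_*$ because $F'(y_*)=0$, so $z_*$ lies in the support. Since $S$ has rank $K=o(n)$, interlacing gives $|\mu_{K+1}|=z_*+o(1)$.

Let $n_-$ count negative eigenvalues. For fixed real $z>z_*$, the two Schur complements of $\begin{pmatrix}zT-H&U\\U'&\Lambda^{-1}\end{pmatrix}$ give
$$\#\{k:\mu_k>z\}=n_-(\Lambda^{-1}-U'GU)-n_-(\Lambda).$$
Apply this also to $-M$. By Lemma 6, the number of $|\mu_k|>z$ lies between the numbers of $k$ with $|\lambda_k|\bar g(z)>1\pm o(1)$. Lemma 1(a) gives $|\lambda_k|\bar g(z_*)=(1+o(1))\sqrt d|\rho_k|/s_c$. All the eigenvalue claims follow.

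It remains to treat eigenvectors with $\mu_k=z_*+o(1)$. The negative edge follows by changing the signs of $M,S,H$.

**Step 2: the signal terms.** Choose $\alpha\to0$ so slowly that:

- these eigenvalues lie within $\alpha$ of $z_*$, and $\sqrt{d/n}=o(\alpha)$;
- Lemma 6 holds on $|z|\ge z_*+\alpha$, with $\|G\|\le C/\alpha$ there.

In both the supercritical and the subcritical case, $\|B(z)\|\le C$ for such $z$ with $z\to z_*$.

Let $\Psi$ have as columns the $\phi_k$ with $|\mu_k-z_*|\le2\alpha$. At $z=z_*+\alpha$, the matrix $E=(zT-M)\Psi$ has norm $O(\alpha)$. From $\Psi=G(E+U\Lambda U'\Psi)$ we get $\Lambda U'\Psi=BU'GE$. Here $G$ is positive definite, so $\|U'G\|^2\le\|G\|\,\|U'GU\|\le C/\alpha$. Consequently $\|S_i\Psi\|^2\le C\alpha K/n$.

Take any $\nu\to0$ with $\nu\gg\chi+\alpha K/n$, and let
$$\mathcal Z=\{z:\ |\mathrm{Re}\,z-z_*|\le\alpha,\ \mathrm{Im}\,z=\nu\}.$$
On $\mathcal Z$, the part of $R$ not coming from $\Psi$ has norm at most $C/\alpha$, whereas $\|S_i\|=o(\alpha)$. For the remaining part use Cauchy–Schwarz and $\sum_k\phi_k(j)^2/|z-\mu_k|^2=|\mathrm{Im}R_{jj}|/\nu$. Whenever $\max_j|R_{jj}|\le C$, this gives
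$$(SR)_{ij}=o(1),\qquad(SRS)_{ii}=o(1).\tag{10}$$

**Step 3: a local law.** We claim that
$$\Xi(z):=\max_{i,j}|R_{ij}-g(x_i,z_*)1_{i=j}|=o(1)\quad\text{on }\mathcal Z.\tag{11}$$
At the right endpoint this follows from (5) and Lemma 6. On $\mathcal Z$ the map $R$ is Lipschitz with constant $C/\nu^2\le Cn^2$. So it suffices to show, at grid points, that $\Xi\le\epsilon_0$ implies $\Xi=o(1)$, for a small constant $\epsilon_0$.

Let $\Xi_o=\max_{i\ne j}|R_{ij}|$. Let $a=h+\omega$ be column $i$ of $M$ without its diagonal entry, where $\omega$ comes from $S$. The Schur formulas are
$$R_{ii}^{-1}=zT_{ii}-M_{ii}-a'R^{(i)}a,\qquad R_{ji}=R_{ii}(R^{(i)}a)_j,\qquad R^{(i)}_{jk}=R_{jk}-\frac{R_{ji}R_{ik}}{R_{ii}}.$$
Together with (10), they give
$$\begin{aligned}
(\omega'R^{(i)})_j&=(SR)_{ij}-(SR)_{ii}R_{ij}/R_{ii}=o(1),\\
\omega'R^{(i)}a&=(SR)_{ii}/R_{ii}-S_{ii}=o(1),\\
\omega'R^{(i)}\omega&=(SRS)_{ii}-(SR)_{ii}^2/R_{ii}=o(1).
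\end{aligned}$$
We may therefore replace $a$ by $h$ in the Schur formulas, with error $o(1)$.

The absolute column sums of $z\Gamma R^{(i)}$ are at most $\epsilon_1=C(\Xi_o+1/d)\le1/2$. By (6), for every $\xi$,
$$\|\xi'R^{[i]}-\xi'R^{(i)}\|_\infty\le\epsilon_1\|\xi'R^{[i]}\|_\infty.\tag{12}$$
Taking $\xi=e_j$ shows that $R^{[i]}$ has bounded entries. Also $\|R^{[i]}\|\le C/\nu$ and $\|R^{[i]}e_j\|^2\le C|\mathrm{Im}R^{[i]}_{jj}|/\nu$. Thus (9) applies to $R^{[i]}$.

Taking $\xi=h$ in (12) now gives $\|R^{(i)}h\|_\infty=o(1)$ for all $i$. Hence $\Xi_o=o(1)$, and so $R^{[i]}_{jj}=R_{jj}+o(1)$. By (6) and $\mathrm{tr}\,\Gamma\le C$, we also have $h'R^{(i)}h=h'R^{[i]}h+o(1)$. Lemma 1(d) then yields
$$R_{ii}^{-1}=z_*(1-yw_i)+o(1),\qquad y:=\frac1{nz_*}\sum_jw_jR_{jj}.$$

Here $|y-y_*|\le C\epsilon_0$. Substituting the first formula into the second gives $F(y)=z_*^2+o(1)$. Since $y_*$ is an isolated zero of the analytic function $F-z_*^2$, we get $y=y_*+o(1)$. This proves (11). The same proof with $\omega=0$ gives (11) for $G$ in place of $R$.

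**Step 4.** We can choose $\nu=o(\zeta^2)$. At $z=\mu_k+\mathrm i\nu$ we then obtain $\phi_k(i)^2\le\nu|\mathrm{Im}R_{ii}|=o(\zeta^2)$. ∎

### A.5 Proof of Lemma 4

Fix $r>z_*$ with $|\lambda_K|\bar g(r)\ge1+c$. By Step 1 above, exactly $K$ of the $\mu_k$ lie outside the circle $|z|=r$, and none lies on it. On this circle $\bar g$ is real only at $\pm r$, so $|\lambda^{-1}-\bar g|\ge c$ for all real $|\lambda|\ge|\lambda_K|$. Hence $B_0=(\Lambda^{-1}-\bar gI)^{-1}$ is bounded and $\|B-B_0\|=o(1)$. Write $g_i=g(x_i,z)$, and note that $|g_i|\asymp1$ by (2).

**Step 1: rows of $V$.** Put $v=\|V\|_{2,\infty}$ and $V^{[i]}=G^{[i]}U^{(i)}$. The Schur formulas give
$$V_i=G_{ii}(U_i+h'G^{(i)}U^{(i)}),\qquad (G^{(i)}U^{(i)})_j=V_j-G_{ji}V_i/G_{ii}=V_j+o(v).$$
By (6), $\|V^{[i]}-G^{(i)}U^{(i)}\|_F\le C\|\Gamma\|_Fv=o(v)$. Since $\|h\|\le3$, it follows that
$$V_i=g_i(U_i+h'V^{[i]})+o(v),\qquad V_j^{[i]}=V_j+o(v).$$

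By (7), $v\le C(\sqrt{K/n}+\sqrt\chi)+o(v)$, so $v=O(\zeta)$. Then (8) gives $V_i\xi=g_iU_i\xi+o(\zeta)\|\xi\|$ for any $\xi$ independent of $h$. Use this at node $i$ with $\xi=B_0(V_j^{[i]})'$, and then at node $j$ with $\xi=B_0U_i'$. We obtain
$$V_iBV_j'=g_ig_jU_iB_0U_j'+o(\zeta^2)\quad(i\ne j),\qquad V_iBV_i'=O(\zeta^2).\tag{13}$$

**Step 2: the Gram matrix.** Put $Y=\sqrt d\,T^{1/2}\hat X$, which has the same normalized rows as $\hat X$. By Lemma 3, its last column contributes $o(\zeta^2)$ to each entry of $YY'$.

Write $\oint$ for $(2\pi\mathrm i)^{-1}\oint_{|z|=r}dz$. Since $T(\oint z^2G)T=HT^{-1}H$, formula (5) shows that the first $K$ columns contribute
$$MT^{-1}M-T\Big(\oint z^2R\Big)T=ST^{-1}S+ST^{-1}H+HT^{-1}S-T\Big(\oint z^2VBV'\Big)T.$$

The function $z^2g_ig_j/(\lambda^{-1}-\bar g)$ has one pole outside the circle, at $\mathrm{sign}(\lambda)z_\lambda$. Its coefficient of $1/z$ at infinity is $\lambda^2$. Therefore
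$$-\oint\frac{z^2g_ig_j}{\lambda^{-1}-\bar g}=\varphi_{ij}(\lambda).\tag{14}$$
By (13),
$$YY'=ST^{-1}S+ST^{-1}H+HT^{-1}S+E,$$
where $E_{ii}=O(\zeta^2)$ and $E_{ij}=U_i\varphi_{ij}(\Lambda)U_j'+o(\zeta^2)$ for $i\ne j$.

For deterministic $\xi$ we also have $(HT^{-1}U\xi)_i=o(\zeta)\|\xi\|$. Indeed, dropping $H_{ii}$ and replacing $T^{(i)}$ by $T^{[i]}$ costs at most $Cb\zeta\|\xi\|$, and (8) bounds what remains.

**Step 3: normalization.** Put $a_i=Y_i/m_i$, and note that $\zeta/m_i\asymp\Delta$. Use Step 2 with $\xi=(X_i^*-X_j^*)'$ and Lemma 1(c). This shows that $\|a_i-a_j\|^2$ equals the right side of (3), with $r_i=E_{ii}/m_i^2$.

Similarly, $\|a_i\|^2=X_i^*U'T^{-1}U(X_i^*)'+o(\Delta)$. Hence $\|a_i\|=1+o(1)$ and $\|a_i\|-\|a_j\|=o(\Delta)$. The lemma now follows from
$$\|\hat X_i^*-\hat X_j^*\|^2=\frac{\|a_i-a_j\|^2-(\|a_i\|-\|a_j\|)^2}{\|a_i\|\,\|a_j\|}.\qquad∎$$

### A.6 Proof of Theorem 1(i) and (ii)

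For a partition into clusters $C_1,\dots,C_K$, let $\Pi_{ij}=1/|C_a|$ if $i,j\in C_a$, and $0$ otherwise. Let $\Pi^*$ correspond to the true partition. Twice the k-means cost is
$$\mathcal C(\Pi)=\sum_{i,j}\Pi_{ij}\|\hat X_i^*-\hat X_j^*\|^2.$$
Put $p_i=\sum_{j:\ell(j)\ne\ell(i)}\Pi_{ij}$ and $\mathcal E=\sum_ip_i$. Then $\mathcal E>0$ unless $\Pi=\Pi^*$.

Let $\bar p_k$ be the mean of $p_i$ over community $k$. The matrix $Q=(I-\Pi^*)\Pi(I-\Pi^*)$ is positive semidefinite, with trace $K-\mathrm{tr}(\Pi\Pi^*)=\sum_k\bar p_k$. For $i,j$ in community $k$,
$$\Pi_{ij}-\Pi^*_{ij}=Q_{ij}-(p_i+p_j-\bar p_k)/n_k.$$
Using $|Q_{ij}|\le(Q_{ii}+Q_{jj})/2$, we get
$$\sum_{i,j}|\Pi_{ij}-\Pi_{ij}^*|\le(\kappa+4)\mathcal E,\qquad\sum_i|\Pi_{ii}-\Pi_{ii}^*|\le\frac{4\mathcal E}{\min n_k}.$$

Suppose the squared distances for $i\ne j$ are within $\epsilon$ of $r_i+r_j+N_{ij}$, where $r_i$ and $N_{ii}$ are $O(\Delta^2)$. The rows of $\Pi-\Pi^*$ sum to zero, and $\min n_k\to\infty$. Therefore
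$$\mathcal C(\Pi)-\mathcal C(\Pi^*)\ge\sum_{i,j}N_{ij}(\Pi_{ij}-\Pi^*_{ij})-\big[(\kappa+4)\epsilon+o(\Delta^2)\big]\mathcal E.\tag{15}$$

**Part (ii).** By (14), $\varphi_{ij}(\lambda)$ is uniformly bounded for large $|\lambda|$. Take $N_{ij}=\|X_i^*-X_j^*\|^2$, which is zero within communities and at least $c\Delta^2$ across them. By (3) we may take $\epsilon=C\Delta^2/s^2+o(\Delta^2)$. So (15) is positive when $s\ge C_0$.

As $\delta\to0$, the coefficients (4) converge to the Catalan numbers and are bounded by them. Thus $g$ converges to the semicircle transform on each fixed circle of radius larger than $2$. By (14),
$$\varphi_{ij}(\lambda)\to\varphi_0(\lambda)=1-\lambda^{-2}-\lambda^{-4}$$
uniformly in $|\lambda|\ge1+\varepsilon/2$. For small $\delta$ this range contains every $\lambda_k$.

Take $N_{ij}=(u_i-u_j)(\Lambda^2+\varphi_0(\Lambda))(u_i-u_j)'$, and absorb $u_i\varphi_0(\Lambda)u_i'$ into $r_i$. Since $\varphi_0\ge-1$, this $N_{ij}$ is zero within communities and at least $c_\varepsilon\Delta^2$ across them. The ratio $\epsilon/\Delta^2$ is as small as we wish for small $\delta$. So (15) is again positive.

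**Part (i).** By part (ii) and passage to subsequences, we may assume that $s$ has a finite limit. Then $K\to\infty$, and $|\lambda_k|\to\lambda$ uniformly in $k\ge2$.

By Lemma 1(c), the first coordinate contributes $o(\Delta^2)$ to (3). By Lemma 1(b), $\|u_i\|^2=(1+o(1))\beta$ with $\beta=K/(d\langle xw\rangle^2)$. Absorb $\beta\lambda^2$ into $r_i$ and use (2). Then (3) becomes
$$\|\hat X_i^*-\hat X_j^*\|^2=r_i+r_j-\beta_1f_if_j1_{\ell(i)=\ell(j)}+o(\Delta^2).\tag{16}$$
Here $\beta_1=2\beta/|\bar g'(z_\lambda)|\asymp\Delta^2$ and $f_i=1+\gamma_{\ell(i)}q_i$, where $q_i=q(x_i,z_\lambda)$ and $\gamma_k$ is the mean of $q_i$ over community $k$.

Since $z_\lambda>z_*$, we have $\langle q^2\rangle<1$. So for large $n$ Lemma 5 applies in every community, with $\gamma_k\le1-c$. Put $J_k=n_k(1+\gamma_k^2)^2$, and let $n_{ak}$ count the nodes of community $k$ in $C_a$. Lemma 5 gives
$$\Big(\sum_{i\in C_a,\ \ell(i)=k}f_i\Big)^2\le n_{ak}J_k\Big[1-c\Big(1-\frac{n_{ak}}{n_k}\Big)\Big].$$

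Take $N_{ij}=-\beta_1f_if_j1_{\ell(i)=\ell(j)}$. The sum in (15) is then at least $\beta_1$ times
$$\sum_kJ_k\sum_{\ell(i)=k}(\Pi_{ii}^*-\Pi_{ii})+c\,\min_kJ_k\,\big(K-\mathrm{tr}(\Pi\Pi^*)\big).$$
The first term is $o(\mathcal E)$, because $\mathrm{tr}\,\Pi=\mathrm{tr}\,\Pi^*$ and $J_k=(1+o(1))J_1$. The second is at least $c\mathcal E$. Hence $\Pi^*$ is the unique minimizer. ∎

### A.7 Proof of Theorem 1(iii)

Here $s\asymp1$, $K\gg\log n$ and $v_{ij}\le C/n$. Let $\xi_l$ be the unit vector proportional to $(1_{\ell(i)=l}/U_{i1})_i$, for $1\le l\le K$.

**Step 1: overlaps.** Take $\nu=K^{-4}$ in the definition of $\mathcal Z$, and put $G_0=(z-H)^{-1}$. On $\mathcal Z$ we have $\|G-G_0\|\le C\nu^{-2}\|T-I\|=o(1)$.

Let $\xi,\tilde\xi$ be unit vectors, and put $a=G_0\xi$ and $\tilde a=G_0\tilde\xi$. Resampling $H_{jk}$ changes it by some $\epsilon_{jk}$. By the resolvent identity, $\xi'G_0\tilde\xi$ then changes by at most
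$$|\epsilon_{jk}|(|a_j\tilde a_k|+|a_k\tilde a_j|)+\epsilon_{jk}^2\nu^{-1}(|a_j|+|a_k|)(|\tilde a_j|+|\tilde a_k|).$$
We have $\|a\|,\|\tilde a\|\le1/\nu$, $|\epsilon_{jk}|\le2b$ and $\mathbb E\max_j\sum_k\epsilon_{jk}^2\le C$. So the Efron–Stein inequality gives $\mathrm{Var}(\xi'G_0\tilde\xi)\le Cb^2\nu^{-6}$.

Next, $(G_0\xi)_i=(G_0)_{ii}(\xi(i)+h'G_0^{(i)}\xi^{(i)})$. The last term in the bracket is centered, with variance at most $C/(n\nu^2)$. By Cauchy–Schwarz, the off-diagonal part of $\mathbb EG_0$ therefore has norm at most $Cb\nu^{-4}=o(1)$. Its diagonal is $g(x_i,z_*)+o(1)$, by (11) for $G$ and the variance bound.

Compress $G_0$ to $\mathrm{span}(U,\xi_1,\dots,\xi_K)$, and take a grid of mesh $\nu$ in $\mathcal Z$. The variances of all entries at all grid points sum to $O(K^{30}/d)=o(1)$. So at every grid point $B$ is bounded and, by (5), $|\xi_l'R\xi_l|\le C$.

Take imaginary parts at the grid point nearest to $\mu_k$, and argue likewise at the negative edge. This gives
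$$(\xi_l'\hat\eta_k)^2\le CK^{-4},\qquad 1\le l\le K,\quad2\le k\le K+1.\tag{17}$$

**Step 2: linearizing the normalization.** Put $\epsilon_i=\hat\eta_1(i)/U_{i1}-1$. For the right choice of sign, the Davis–Kahan theorem gives $\sum_i\epsilon_i^2\le Cn\log n/d$. Define
$$\tilde X_{i1}=1,\qquad \tilde X_{ik}=\frac{\mu_k\hat\eta_k(i)}{\mu_1U_{i1}}\quad(2\le k\le K+1).$$
By Lemma 3, the last $K$ coordinates of $\tilde X_i$ have length $O(K/\sqrt d)$. Considering $|\epsilon_i|\le1/2$ and $|\epsilon_i|>1/2$ separately gives $\|\hat X_i^*-\tilde X_i\|\le C(K^2/d+\epsilon_i^2)$. Hence
$$\sum_i\|\hat X_i^*-\tilde X_i\|\le CnK^2/d.\tag{18}$$

**Step 3: a better partition.** Let $\Pi_0$ be the projection onto constant vectors. Step 4 of ISC maximizes $\|(\Pi-\Pi_0)\hat X^*\|_F$. By (17) and (18), both $\|(\Pi^*-\Pi_0)\hat X^*\|_F$ and $\|\Pi_0\hat X^*e_2\|$ are at most $CK^{-1}\sqrt{n/d}$.

Now split the nodes by the sign of $\hat\eta_2$, and refine the split arbitrarily into $K$ clusters. Lemma 3 gives $\|\hat\eta_2\|_1\ge1/\|\hat\eta_2\|_\infty\ge\sqrt{n/K}$. Projecting onto the sign vector and using (18),
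$$\|\Pi\hat X^*e_2\|\ge n^{-1/2}\big(\|\tilde Xe_2\|_1-CnK^2/d\big)\ge cK^{-1/2}\sqrt{n/d}.$$
Since $K\to\infty$, this partition has strictly smaller cost than the true one. ∎

### A.8 Proof of Proposition 1

Fix one of the at most $2n$ values of $\tau$ with $D_*\ge192\log n$, and define $W$ and $T$ with $\tau$ in place of $\tau_0$. We use two bounds, each failing with probability at most $n^{-10}$.

Bernstein's inequality gives $1/2\le T_{ii}\le3/2$ for all $i$. Also, a symmetric matrix with independent centered entries bounded by $b$ has norm at most $C(\max_i(\sum_jv_{ij})^{1/2}+b\sqrt{\log n})$ (Bandeira and van Handel, 2016, Remark 3.13).

So $N=T^{-1/2}W\Omega WT^{-1/2}$ satisfies $\|L_\delta-N\|^2\le C/D_*$. The rank $K+1$ truncation of $L_\delta$, whose rows are isometric to those of $\hat X$, is therefore within squared Frobenius distance $CK/D_*$ of $N$. After row normalization this distance is at most $CK/(m^2D_*)$.

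The normalized rows of $N$ take $K$ values. They are normalized images of orthonormal vectors under a map with singular values in $[c|\lambda|,C]$, so they are at least $c|\lambda|$ apart.

By Lemma 5.3 of Lei and Rinaldo (2015), the number of k-means errors is at most a constant times the squared Frobenius error divided by the squared separation, provided this bound is below $\min n_k$. A union bound over $\tau$ completes the proof. ∎
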